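# Finite Switching and Near-Exponential Convergence for Box-Constrained Control of a Variable-Coefficient Riesz-Fractional Diffusion Equation with Analytic Data

Claude

*Autonomous unpublished manuscript*

**Abstract** For box-constrained optimal control of a variable-coefficient Riesz-fractional diffusion equation of order $\alpha\in(1,2)$ on an interval, Zhou, Wang and Zheng obtained finite element errors $O(h^{1-2\epsilon})$ in $L^2$ and $O(h^{1/2-\epsilon})$ in the energy norm. We prove that, if the data are analytic on the closed interval, the optimal control has finitely many switching points, each of finite order. For such data we construct an adaptive method with logarithmically mapped elements whose error with $N$ degrees of freedom is $O(\exp(-cN/\log N))$. The error is measured in the energy norm for the state and the adjoint state, and in the maximum norm for the control. No knowledge or nondegeneracy of the active set is assumed. Under the original assumptions, with square integrable source and target, we also remove the loss $\epsilon$ on uniform meshes and obtain the orders $h^\alpha$ and $h^{\alpha/2}$ on graded meshes.

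**Key words** Riesz-fractional diffusion equation; variable coefficient; optimal control; switching points; unique continuation; adaptive finite element method

**2020 MR Subject Classification** 35R11; 49M25; 65N30

## 1 Introduction

Let $\Omega=(0,1)$, $1<\alpha<2$, $\gamma>0$ and $a\le b$. Our subject is the problem

$$\min_{u\in U_{\rm ad}}\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u\|_{L^2(\Omega)}^2,\qquad U_{\rm ad}=\{u\in L^2(\Omega):a\le u\le b\},\tag{1.1}$$

in which the state solves

$$-D\big[K I^{2-\alpha}Dy\big]=f+u\ \text{ in }\Omega,\qquad y(0)=y(1)=0.\tag{1.2}$$

The diffusivity $K$ is positive, $D=\mathrm d/\mathrm dx$, and $I^{2-\alpha}=I_+^{2-\alpha}+I_-^{2-\alpha}$ with

$$I_+^\mu g(x)=\frac1{\Gamma(\mu)}\int_0^x(x-t)^{\mu-1}g(t)\,\mathrm dt,\qquad I_-^\mu g(x)=\frac1{\Gamma(\mu)}\int_x^1(t-x)^{\mu-1}g(t)\,\mathrm dt .$$

Zhou, Wang and Zheng [24, Theorem 4.3] analyzed linear elements on uniform meshes for this problem. With $p$ the adjoint state, $K\in W^{2,\infty}(\Omega)$ and $f,y_d\in L^2(\Omega)$, they proved for small $h$ that

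$$\begin{aligned}\|y-y_h\|_{L^2}+\|p-p_h\|_{L^2}+\|u-u_h\|_{L^2}&\le Ch^{1-2\epsilon},\\ \|y-y_h\|_{H^{\alpha/2}}+\|p-p_h\|_{H^{\alpha/2}}&\le Ch^{1/2-\epsilon}.\end{aligned}\tag{1.3}$$

The estimates for related constant-coefficient control problems are also algebraic; see [5] for finite elements and [14] for a spectral method with an integral constraint. Three obstacles stand in the way of faster convergence.

(a) The solutions behave like $x^{\alpha/2}$ at the boundary. For the uncontrolled constant-coefficient equation with analytic source, $hp$ elements give the rate $\exp(-c\sqrt N)$ [10]. Piecewise polynomials cannot approximate this singularity faster than root-exponentially [7].

(b) The control has kinks where it reaches a bound. The exponential estimates of Wachsmuth and Wurst [21] for local elliptic boundary control assume that there are finitely many such points. Finiteness can fail in PDE-constrained control, as the parabolic bang-bang example in [4] shows. Here it does not follow from the identity theorem, because each kink makes the adjoint state nonanalytic.

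(c) The switching points are unknown. If the bound is crossed with order $m$, an approximation of accuracy $\varepsilon$ locates the crossing only to within $\varepsilon^{1/m}$.

We overcome these obstacles when $K,f,y_d$ are analytic on $[0,1]$ and $a<b$. Theorem 3.3 shows that there are finitely many switching points, all of finite order. Our main result, Theorem 4.5, concerns an adaptive sequence of spaces of dimension $N_n$, each built from the preceding discrete solution. For large $n$ it gives

$$\|y-y_n\|_{H^{\alpha/2}}+\|p-p_n\|_{H^{\alpha/2}}+\|u-u_n\|_{L^\infty}\le C\exp(-cN_n/\log N_n).$$

To our knowledge, both results are new even for constant $K$. Under exactly the hypotheses of [24], Theorem 4.2 also proves (1.3) with $\epsilon=0$, and raises the two orders to $\alpha$ and $\alpha/2$ on graded meshes.

Several ingredients come from earlier work. We use the weak formulation of [12, 24], the reduction to constant coefficients of [22, 23], variational discretization [13], Schatz's argument [19] and mesh grading as in [1]. The rate $\exp(-cN/\log N)$ for singularities at known locations is familiar from double exponential formulas [20] and reciprocal-log approximation [16]. Related mapped bases appear in [2, 15]. The proof of Theorem 3.3 uses power weights of arbitrarily high order, in the manner of Carleman's method; see [9, 17] for unique continuation for the fractional Laplacian.

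Section 2 collects estimates for fractional integrals. Section 3 determines the structure of the optimal solution. The error estimates are proved in Section 4.

## 2 Preliminaries

Put $s=\alpha/2\in(1/2,1)$ and $H=H_0^s(\Omega)\subset C(\overline\Omega)$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and

$$\omega=x(1-x),\qquad \lambda=(1-x)^s,\qquad c_\alpha=-2\cos\pi s>0 .$$

On functions extended by zero, $\mathcal T=-DI^{2-\alpha}D$ has Fourier symbol $c_\alpha|\xi|^\alpha$. It is therefore a coercive isomorphism $H\to H'$, whose inverse we call $G$. Likewise, $I^{2-\alpha}D:H\to L^2(\Omega)$ is bounded and skew-symmetric.

We use two assumptions, the first being that of [24].

**Assumption A** $K\in W^{2,\infty}(\Omega)$, $\min K>0$, and $f,y_d\in L^2(\Omega)$.

**Assumption B** $K,f,y_d$ are real analytic on $[0,1]$, $\min K>0$, and $a<b$.

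The formulas in the next lemma are classical.

**Lemma 2.1** For $g\in L^2(\Omega)$,

$$c_\alpha Gg=\lambda I_+^s\big[\lambda^{-2}I_-^s(\lambda g)\big].\tag{2.1}$$

Moreover, $I^{2-\alpha}\omega^{s-1}$ is constant on $\Omega$, and $I_+^1\omega^{s-1}=\Gamma(s)\lambda I_+^s\lambda^{-2}$.

**Proof** Let $P_n^{\sigma,\tau}$ be the Jacobi polynomials for the weight $(1-x)^\sigma x^\tau$. Bateman's formula (see [3]) gives

$$I_-^s(\lambda P_n^{s,s})=\frac{\Gamma(n+s+1)}{\Gamma(n+\alpha+1)}\lambda^2P_n^{2s,0},\qquad I_+^sP_n^{2s,0}=\frac{n!}{\Gamma(n+s+1)}x^sP_n^{s,s}.$$

Since $\mathcal T(\omega^sP_n^{s,s})=c_\alpha\Gamma(n+\alpha+1)P_n^{s,s}/n!$ (see [8]), identity (2.1) holds for polynomials. Its right-hand side has a symmetric nonnegative kernel and maps $1$ to a bounded function. It is thus bounded on $L^2$ by Schur's test, and (2.1) follows by density.

The second assertion is the identity $\int_0^1|x-t|^{1-\alpha}\omega(t)^{s-1}\mathrm dt=\pi/\sin\pi s$; cf. [8]. In the third, both sides equal $s^{-1}\omega^s\,{}_2F_1(2s,1;s+1;x)$. □

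The following decomposition is a special case of the theory in [11].

**Lemma 2.2** For $g\in L^2(\Omega)$,

$$Gg=c_0x^s+c_1(1-x)^s+\rho,\qquad |c_0|+|c_1|+\|\rho\|_{H^\alpha(\Omega)}\le C\|g\|.$$

In particular, $\|(Gg)'\|_{H^{(\alpha-1)/4}(\Omega)}\le C\|g\|$, and $(Gg)'\in L^{q}(\Omega)$ for some $q=q(\alpha)>2$.

**Proof** On bounded intervals, $I_\pm^s$ is convolution with a compactly supported kernel whose Fourier transform is $O((1+|\xi|)^{-s})$. Hence $\zeta=\lambda^{-2}I_-^s(\lambda g)$ lies in $H^s(0,3/4)$. Since $1/2<s<1$, the function $\zeta-\zeta(0)$ has an extension in $H^s(\mathbb R)$ supported in $[0,1]$. Consequently,

$$I_+^s\zeta-\zeta(0)x^s/\Gamma(1+s)\in H^\alpha(0,3/4),$$

with all norms bounded by $C\|g\|$. Also $(\lambda-1)x^s\in H^2(0,3/4)$. Now use (2.1) and its reflection about $1/2$. The last assertions follow from $x^{s-1}\in H^t(\Omega)$ for $t<s-1/2$ and the Sobolev embedding. □

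We next work near a point, taken as the origin. Let $0<r<1$, let $B=(-r,r)$ or $B=(0,r)$, and let $\mathbb D_r$ be the complex disc $|x|<r$. Denote by $R_\pm^\mu$ the operators $I_\pm^\mu$ with $B$ in place of $\Omega$. The letter $R$ stands for any of $R_+^s,R_-^s,R_+^1$. Define

$$[w]_j=\inf_{\deg Q<j}\ \sup_{x\in B\setminus\{0\}}\frac{|w(x)-Q(x)|}{|x|^j},\qquad \|w\|_{(L)}=\max_{0\le j\le L}(r/2)^j[w]_j .$$

Throughout, $Q$ and $\tilde Q$ denote polynomials that may change at each occurrence. If $[w]_j<\infty$, then

$$w=\sum_{i<j}c_ix^i+\rho,\qquad |c_i|\le[w]_i,\qquad |\rho(x)|\le[w]_j|x|^j .\tag{2.2}$$

We call $w$ *flat* if $w=O(|x|^j)$ for every $j$. In that case $[w]_j=\sup|w|/|x|^j$.

For $B=(0,r)$ we have

$$R_+^sx^\nu=\frac{\Gamma(\nu+1)}{\Gamma(\nu+s+1)}x^{\nu+s},\qquad R_-^sx^\nu=\frac{\Gamma(-\nu-s)}{\Gamma(-\nu)}x^{\nu+s}+(\text{analytic at }0).\tag{2.3}$$

Here $\nu\ge0$, and $\nu+s\notin\mathbb Z$ in the second formula. That formula follows by writing $\int_x^r=\int_x^\infty-\int_r^\infty$ for $\operatorname{Re}\nu<-s$ and continuing analytically in $\nu$.

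The constants in the next lemma do not depend on $L$, which is essential in Section 3.

**Lemma 2.3** (i) If $h$ is holomorphic and $|h|\le M$ on $\mathbb D_r$, then $\|hw\|_{(L)}\le4M\|w\|_{(L)}$.

(ii) We have $\|Rw\|_{(L)}\le C(s)r^s\|w\|_{(L)}$. In the case $B=(0,r)$, $R=R_+^s$, we assume here that $w$ is flat.

(iii) Let $w$ be bounded and $w=Q+O(|x|^\nu)$, where $\nu\ge0$ and $\nu+s\notin\mathbb Z$. Then $R_-^sw=\tilde Q+O(|x|^{\nu+s})$. If $B=(-r,r)$, the same holds for $R_+^s$.

**Proof** (i) Cauchy's estimates and the Schwarz lemma give $[h]_l\le(l+1)Mr^{-l}$. Since $[x^ih]_j\le[h]_{j-i}$, decomposition (2.2) yields, for $j\le L$,

$$(r/2)^j[hw]_j\le M\Big(1+\sum_{l\ge1}(l+1)2^{-l}\Big)\|w\|_{(L)}=4M\|w\|_{(L)}.$$

(ii), (iii) For $R_+^1$ it suffices to note that $[R_+^1w]_0\le2r[w]_0$ and $[R_+^1w]_j\le[w]_{j-1}$.

Now let $B=(-r,r)$ and $R=R_+^s$, and put $b_i=\binom{s-1}{i}$. The numbers $|b_i|$ decrease, satisfy $|b_i|\le C(1+i)^{-s}$, and have generating function $(1-\theta)^{s-1}$. Hence, for $\tau>|x|$,

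$$\Big|(x+\tau)^{s-1}-\sum_{i<j}b_ix^i\tau^{s-1-i}\Big|\le(|x|/\tau)^j(\tau-|x|)^{s-1}.$$

Suppose that $|\rho(t)|\le|t|^\nu$ and $j-1<\nu+s$. Set

$$Q(x)=\sum_{i<j}b_ix^i\int_0^r\tau^{s-1-i}\rho(-\tau)\,\mathrm d\tau .$$

Splitting all integrals at distance $|x|$ from the origin gives

$$|\Gamma(s)R\rho(x)-Q(x)|\le|x|^j\int_{|x|}^r(\tau-|x|)^{s-1}\tau^{\nu-j}\mathrm d\tau+|x|^{\nu+s}\Big(\frac{2^s}s+\sum_{i<j}\frac{|b_i|}{\nu+s-i}\Big).\tag{2.4}$$

For $\nu=j$, the last sum is bounded independently of $j$ by Hölder's inequality, since $(b_i)\in\ell^{2/s}$. Thus $[R\rho]_j\le Cr^s$. For $\nu+s\notin\mathbb Z$ and $j=\lceil\nu+s\rceil$, the right-hand side of (2.4) is $O(|x|^{\nu+s})$.

For monomials we have

$$\int_{-r}^x(x-t)^{s-1}t^i\,\mathrm dt=(-1)^i\sum_{l\ge0}\frac{b_l\,r^{i+s-l}}{i+s-l}x^l,\qquad|x|<r .$$

Indeed, the left-hand side is holomorphic in $\mathbb D_r$, is homogeneous of degree $i+s$ in $(x,r)$, and has $r$-derivative $(-r)^i(x+r)^{s-1}$. This completes (iii) for the present operator. For $j>i$ it also gives

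$$[Rx^i]_j\le Cr^{i+s-j}\sum_{l>i}(l-i)^{-1-s}\le Cr^{i+s-j}.$$

By (2.2), therefore,

$$[Rw]_j\le Cr^s\sum_{i\le j}r^{i-j}[w]_i .$$

Multiplication by $(r/2)^j$ proves (ii).

Reflection treats $R_-^s$. For $R_-^s$ on $(0,r)$, extend the polynomial part of $w$ to $(-r,r)$ and extend the remainder by zero. This does not change $R_-^sw$ on $(0,r)$. Finally, for flat $w$ on $(0,r)$ we have directly $|R_+^sw(x)|\le Cr^s[w]_jx^j$. □

Let $\Sigma=\{\xi\in\mathbb C:|\operatorname{Im}\xi|<\operatorname{Re}\xi\}$. Let $\mathcal X$ be the Banach space of functions $w$ on $B\setminus\{0\}$ for which $W_\pm(\xi)=w(\pm re^{-\xi})$ extend to bounded holomorphic functions on $\Sigma$, with the supremum norm. Only $W_+$ is considered when $B=(0,r)$.

**Lemma 2.4** Each $R$ has norm at most $C(s)r^s$ on $L^\infty(B)$ and on $\mathcal X$. If $B=(-r,r)$, the same holds on the space $H^\infty(\mathbb D_r)$ of bounded holomorphic functions.

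**Proof** The bound on $L^\infty$ is immediate. On $\mathbb D_r$, integrate along the segment joining $\pm r$ to $x$.

For $\mathcal X$, put $x=re^{-\xi}$. Up to reflection and constant factors, $Rw$ is a sum of integrals of the following forms, with $\mu\in\{s,1\}$:

$$\int_0^x(x\mp t)^{\mu-1}w(\pm t)\,\mathrm dt=r^\mu e^{-\mu\xi}\int_0^\infty(1\mp e^{-\tau})^{\mu-1}e^{-\tau}W_\pm(\xi+\tau)\,\mathrm d\tau,$$

$$\int_x^r(t\mp x)^{\mu-1}w(\pm t)\,\mathrm dt=r^\mu\int_0^\xi(1\mp e^{\tau-\xi})^{\mu-1}e^{-\mu\tau}W_\pm(\tau)\,\mathrm d\tau .$$

Take the last integral along the segment $[0,\xi]$. Both right-hand sides are then holomorphic in $\Sigma$, and the first is at most $Cr^\mu\|w\|_{\mathcal X}$ in modulus. On the segment we have

$$|1\mp e^{\tau-\xi}|\ge1-e^{\operatorname{Re}(\tau-\xi)},\qquad |\mathrm d\tau|\le\sqrt2\,\mathrm d\operatorname{Re}\tau .$$

The second is therefore at most $\sqrt2\,r^\mu\|w\|_{\mathcal X}/\mu$. □

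## 3 Analysis of the Optimal Solution

### 3.1 Optimality Conditions as a System of Abel Equations

Put $k=K'/K$. Dividing (1.2) by $K$, as in [12, 24], leads to the bilinear form

$$A(v,w)=\langle\mathcal Tv,w\rangle-(kI^{2-\alpha}Dv,w).$$

Its second term is bounded by $C\|v\|_H\|w\|$. Thus $A$ is bounded on $H\times H$ and satisfies Gårding's inequality

$$\|v\|_H^2\le C\big(A(v,v)+\|v\|^2\big).\tag{3.1}$$

**Lemma 3.1** Under Assumption A, for $g\in L^2(\Omega)$, each of the problems $A(w,\cdot)=(g,\cdot)$ and $A(\cdot,w)=(g,\cdot)$ has a unique solution in $H$. It has the form $w=G\tilde g$ with $\|\tilde g\|\le C\|g\|$.

**Proof** Any solution equals $G\tilde g$, with $\tilde g=g+kI^{2-\alpha}Dw$ or $\tilde g=g-I^{2-\alpha}D(kw)$, respectively. As $k$ is Lipschitz, $\|\tilde g\|\le\|g\|+C\|w\|_H$. By (3.1) and the Fredholm alternative, it remains to prove uniqueness for the first problem.

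If $g=0$, then $I^{2-\alpha}Dw=c/K$ for a constant $c$. Lemmas 2.1 and 2.2 give

$$c\,(1/K,\omega^{s-1})=(w',I^{2-\alpha}\omega^{s-1})=0 .$$

Hence $c=0$, so $\mathcal Tw=0$ and $w=0$. □

The strictly convex problem (1.1)–(1.2) thus has a unique solution. It is characterized [24, Section 3.1] by

$$\begin{gathered}A(y,v)=((f+u)/K,v),\qquad A(v,p)=(y-y_d,v)\qquad\forall v\in H,\\ u=\max\{a,\min\{b,\phi\}\},\qquad\phi:=-p/(\gamma K).\end{gathered}\tag{3.2}$$

**Lemma 3.2** Under Assumption A, there are constants $c_1,c_2$ such that the functions

$$\begin{aligned}w_1&=c_1-I_+^1(f+u),& w_2&=I_-^s\Big[\lambda\Big(\frac{f+u}K+\frac{K'w_1}{K^2}\Big)\Big],& w_3&=I_+^s(\lambda^{-2}w_2),\\ w_4&=c_2+I_-^s[\lambda(y-y_d)],& w_5&=I_+^s(\lambda^{-2}w_4),& w_6&=I_+^1\Big(\frac{K'\lambda w_5}{K^2}\Big)\end{aligned}$$

satisfy

$$c_\alpha y=\lambda w_3,\qquad c_\alpha\big(p-I_+^1(kp)\big)=\lambda w_5,\qquad c_\alpha p=\lambda w_5+Kw_6 .\tag{3.3}$$

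**Proof** Integrating (1.2) gives $KI^{2-\alpha}Dy=w_1$. Hence $\mathcal Ty=(f+u)/K+K'w_1/K^2$, and (2.1) yields the first identity.

Put $\tilde p=p-I_+^1(kp)$. The adjoint equation reads $-DI^{2-\alpha}\tilde p'=y-y_d$. Choose $c$ so that

$$\tilde p-G(y-y_d)-cI_+^1\omega^{s-1}$$

vanishes at $1$. This function lies in $H_0^1(\Omega)$ and is annihilated by $\mathcal T$, so it is zero. Lemma 2.1 now gives the second identity. The third follows by integrating $(p/K)'=\tilde p'/K$ by parts. □

Let Assumption B hold and fix $z\in[0,1)$. The point $z=1$ is always treated by reflection. Move the origin to $z$, and take $B=(-r,r)$ if $z>0$ and $B=(0,r)$ if $z=0$. For small $r$, Lemma 3.2 becomes

$$w_i=h_i+R_i\Big(g_i+m_iu+\sum_{j<i}m_{ij}w_j\Big)\quad\text{on }B,\qquad i=1,\dots,6,\tag{3.4}$$

where $R_1=R_6=R_+^1$, $R_2=R_4=R_-^s$ and $R_3=R_5=R_+^s$.

The functions $h_i,g_i,m_i,m_{ij}$ are holomorphic in $\mathbb D_r$ and bounded there independently of $r$. Indeed, $h_i$ consists of a constant and an integral over $\Omega\setminus B$. That integral has a bounded density, and its kernel satisfies $|t-x|^{\mu-1}\le(|t|-r)^{\mu-1}$. By (3.3), each of $y,p,\phi$ is a linear combination of the $w_i$ with analytic coefficients.

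### 3.2 Finiteness of the Contact Set

Define

$$Z^*=\{0,1\}\cup\{x\in\Omega:\phi(x)\in\{a,b\}\}.$$

**Theorem 3.3** Under Assumption B, either $y=p=0$, or $Z^*$ is finite and the following statements hold. For each $z\in Z^*\cap\Omega$ there are an integer $m_z\ge1$ and $c_z\ne0$ with

$$\phi(x)-\phi(z)=c_z(x-z)^{m_z}+O(|x-z|^{m_z+1}).\tag{3.5}$$

Moreover, for some $c,\nu_*>0$,

$$\min\{|\phi(x)-a|,|\phi(x)-b|\}\ge c\operatorname{dist}(x,Z^*)^{\nu_*},\qquad x\in\overline\Omega.\tag{3.6}$$

**Proof** Fix any $z$, use the local coordinate above, and put $\psi=\phi-\phi(z)$. By (3.2),

$$|u-u(z)|\le|\psi|.\tag{3.7}$$

We show that $\psi$ either has a nonzero leading power at $z$ or vanishes near $z$.

*Step 1: expansions at an interior point.* Suppose that $\psi=O(|x|^L)$ for an integer $L\ge0$. Then $[u]_L<\infty$ by (3.7), and so $[w_1]_L<\infty$. Two applications of Lemma 2.3(iii) give

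$$w_2=Q+O(|x|^{L+s}),\qquad w_3=Q+O(|x|^{L+\alpha}).$$

Since $\alpha>1$, we obtain $[y]_{L+1}<\infty$. By Lemma 2.3(i) and (ii), the same holds successively for $w_4,w_5,w_6$ and $\psi$. Thus $\psi=cx^L+O(|x|^{L+1})$. Induction from $L=0$ shows that $\psi$ either satisfies (3.5) or is flat.

*Step 2: expansions at $z=0$.* Suppose again that $\psi=O(x^L)$. Lemma 2.3 and (2.3) give, in turn,

$$\begin{aligned}w_2&=Q+O(x^{L+s}),& y&=x^sQ+O(x^{L+1}),\\ w_4&=Q+x^{2s}\tilde Q+O(x^{L+1}),&\psi&=x^sQ+x^{3s}\tilde Q+O(x^{L+1}).\end{aligned}\tag{3.8}$$

By induction, either $\psi\sim cx^\nu$ with $c\ne0$, or $\psi$ is flat.

We claim that in the flat case $w_4$ and $w_2$ are flat too. The expansions (3.8) then hold for every $L$. Since $p$ is flat, so is $w_5$, by (3.3). If $w_4$ were not flat, it would have a nonzero leading power, and so would $w_5$ by (2.3). Hence $w_4$ is flat.

If $w_2$ were not flat, then $w_2=cx^j+O(x^{j+1})$ with $c\ne0$ and $j$ an integer. By (2.3) and Lemma 2.3(iii),

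$$y=c'x^{j+s}+O(x^{j+s+1}),\qquad w_4=Q+c'\frac{\Gamma(-j-2s)}{\Gamma(-j-s)}x^{j+2s}+O(x^{j+2s+1}),$$

with $c'\ne0$. Neither $s$ nor $2s$ is an integer, so the displayed power in $w_4$ has a nonzero coefficient and cannot cancel against $Q$. This contradicts the flatness of $w_4$ and proves the claim.

*Step 3: flatness implies local vanishing.* Let $\psi$ be flat. By (3.7), $u-u(z)$ is flat and

$$\|u-u(z)\|_{(L)}\le\|\psi\|_{(L)}<\infty .$$

Lemma 2.3(ii) applies to every equation in (3.4), because for $z=0$ the arguments of $R_3$ and $R_5$ are flat by Step 2. Taking the equations in order shows that

$$X_L:=\sum_{i=1}^6\|w_i\|_{(L)}<\infty\qquad\text{for every }L .$$

By (3.3) and Lemma 2.3(i), $\|u\|_{(L)}\le C(1+X_L)$. Substitution into (3.4) yields

$$X_L\le C+Cr^s(1+X_L),$$

with $C$ independent of $L$ and of small $r$. Fix $r$ with $Cr^s\le1/2$. Then $X_L$ is bounded in $L$, and hence $|\psi(x)|\le C(2|x|/r)^L$ for all $L$. Thus $\psi=0$ for $x\in B$ with $|x|<r/2$.

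*Step 4: the global alternative.* For $e\in\{a,b\}$, let $F_e$ be the set of points of $[0,1]$ at which $\phi-e$ is flat. Step 3 shows that $F_e$ is relatively open. By Steps 1 and 2, it contains every accumulation point of zeros of $\phi-e$, so it is also closed.

If some $F_e$ is nonempty, then $\phi$ is constant. Since $p(0)=0$, this gives $p=0$ and $y=y_d$. By Step 2, $w_2$ is flat at $0$, and so is $y$. Analyticity of $y_d$ then gives $y=0$.

Otherwise $Z^*$ has no accumulation point and is finite. The leading powers found in Steps 1 and 2 give (3.5) and, by compactness, (3.6). □

### 3.3 Regularity at and between the Switching Points

Suppose that $(y,p)\ne(0,0)$. Let $Z\subset Z^*\cap\Omega$ be the set of *switching points*, that is, the points where $\phi-a$ or $\phi-b$ changes sign.

**Theorem 3.4** Let Assumption B hold, let $(y,p)\neq(0,0)$, and let $v\in\{y,p\}$.

(i) The function $v$ is analytic on $\Omega\setminus Z$.

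(ii) For $z\in Z\cup\{0,1\}$ and small $r$, the functions $v(z\pm re^{-\xi})$, on the sides of $z$ lying in $\Omega$, extend to bounded holomorphic functions on $\Sigma$.

(iii) Near $z\in Z$, we have $v\in C^{m_z+1,\alpha-1}$.

**Proof** By Theorem 3.3, on each side of any point $z$ the control coincides locally with $a$, $b$ or $\phi$. Thus $u=\chi\phi+e$ on $B\setminus\{0\}$, where $\chi$ and $e$ are constant on each side. System (3.4) becomes a linear equation

$$\mathbf w=\mathbf h+\mathcal R\mathbf w,\qquad\mathbf h\in\mathcal X^6 .$$

By Lemma 2.4, for small $r$ the operator $\mathcal R$ is a contraction on both $L^\infty(B)^6$ and $\mathcal X^6$. The unique bounded solution therefore belongs to $\mathcal X^6$, which proves (ii). If $z\in\Omega\setminus Z$, the constants agree on the two sides, and the same argument in $H^\infty(\mathbb D_r)^6$ proves (i).

For (iii) we use the Hardy–Littlewood estimates [18, Section 3]. On compactly supported functions, $I_\pm^s$ maps $L^\infty$ into $C^{0,s}_{\rm loc}$ and $C^{0,s}$ into $C^{1,\alpha-1}_{\rm loc}$. It also commutes with differentiation and preserves Hölder classes locally. Densities supported away from $z$ contribute analytic functions near $z$. By Lemma 3.2, therefore,

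$$u\in W^{j,\infty}\text{ near }z\quad\Longrightarrow\quad y,p,\phi\in C^{j+1,\alpha-1}\text{ near }z .$$

The hypothesis holds for $j=0$. Suppose it holds for some $j<m_z$. By (3.5), the derivatives of $\psi=\phi-\phi(z)$ of order at most $j$ vanish at $z$. Since $u-u(z)$ equals $\psi$ on one side and zero on the other, $u\in W^{j+1,\infty}$ near $z$. Induction up to $j=m_z$ proves (iii). □

## 4 Finite Element Approximation and Error Estimates

For a finite-dimensional space $V\subset H$, the scheme of [24] seeks $y_V,p_V\in V$ and $u_V\in U_{\rm ad}$ with

$$\begin{gathered}A(y_V,v)=((f+u_V)/K,v),\qquad A(v,p_V)=(y_V-y_d,v)\qquad\forall v\in V,\\ u_V=\max\{a,\min\{b,\phi_V\}\},\qquad\phi_V:=-p_V/(\gamma K).\end{gathered}\tag{4.1}$$

As there, integrals are evaluated exactly and (4.1) is solved exactly. Define

$$\eta(V)=\sup_{\|g\|=1}\operatorname{dist}_H(Gg,V),\qquad E(V)=\operatorname{dist}_H(y,V)+\operatorname{dist}_H(p,V).$$

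Lemma 3.1 gives $E(V)\le C\eta(V)$. We first put the arguments of [13, 19, 24] in a form that applies to any $V$.

**Theorem 4.1** Under Assumption A, there are $\eta_0,C>0$, independent of $V$, such that if $\eta(V)\le\eta_0$, then $A$ is nonsingular on $V$, system (4.1) has a unique solution, and

$$\begin{aligned}\|y-y_V\|_H+\|p-p_V\|_H+\|\phi-\phi_V\|_{L^\infty}+\|u-u_V\|_{L^\infty}&\le CE(V),\\ \|y-y_V\|+\|p-p_V\|+\|u-u_V\|&\le C\eta(V)E(V).\end{aligned}$$

**Proof** Let $w\in H$ and $\hat w\in V$, and suppose that $e=w-\hat w$ satisfies $A(e,v)=0$ for all $v\in V$. Duality and Lemma 3.1 give $\|e\|\le C\eta(V)\|e\|_H$. For small $\eta(V)$, inequality (3.1) then gives $\|e\|_H\le C\operatorname{dist}_H(w,V)$. Taking $w=0$ proves nonsingularity. The same estimates hold for the transposed form, so both discrete solution operators are uniformly bounded from $L^2$ to $H$. System (4.1) characterizes the minimizer of a strictly convex problem and has a unique solution.

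Let $\hat y,\hat p\in V$ be the Galerkin approximations of $y,p$ with the exact right-hand sides from (3.2). Adding the variational inequalities for $u$ and $u_V$ gives

$$\begin{aligned}\gamma\|u-u_V\|^2&\le((p_V-p)/K,u-u_V)\\&=((\hat p-p)/K,u-u_V)+(y_V-y,\hat y-y_V)\\&\le C\|\hat p-p\|\,\|u-u_V\|+\tfrac14\|\hat y-y\|^2 .\end{aligned}$$

Hence $\|u-u_V\|\le C\eta(V)E(V)$. Discrete stability gives

$$\|\hat y-y_V\|_H\le C\|u-u_V\|,\qquad\|\hat p-p_V\|_H\le C\|y-y_V\| .$$

The assertions follow from the triangle inequality, the embedding $H\subset L^\infty$, and $|u-u_V|\le|\phi-\phi_V|$. □

### 4.1 Linear Elements

Let $M$ be even, $h=1/M$ and $1\le\beta\le2$. Let $V_h\subset H_0^1(\Omega)$ consist of the continuous piecewise linear functions on the mesh

$$x_j=\tfrac12(2jh)^\beta,\qquad x_{M-j}=1-x_j,\qquad0\le j\le M/2 .$$

**Theorem 4.2** Under Assumption A, put $\sigma=1+(\beta-1)(\alpha-1)$. For small $h$, the solution of (4.1) on $V_h$ satisfies

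$$\|y-y_h\|+\|p-p_h\|+\|u-u_h\|\le Ch^\sigma,\qquad\|y-y_h\|_H+\|p-p_h\|_H\le Ch^{\sigma/2}.$$

In particular, $\sigma=1$ on uniform meshes and $\sigma=\alpha$ for $\beta=2$.

**Proof** Let $\|g\|=1$, and let $e$ be the nodal interpolation error of $Gg$. Then $e'$ is the error of the $L^2$ projection of $(Gg)'$ onto piecewise constants.

The term $\rho$ in Lemma 2.2 contributes at most $Ch^{\alpha-1}$ to $\|e'\|$. An element containing $x>x_1$ has length at most $Chx^{1-1/\beta}$. The squared contribution of $x^s$ is therefore at most

$$Cx_1^{2s-1}+Ch^2\int_{x_1}^1x^{2s-2-2/\beta}\,\mathrm dx\le Ch^{\beta(2s-1)} .$$

The term $(1-x)^s$ is symmetric. Since $\beta(s-1/2)\le\alpha-1$, we get $\|e'\|\le Ch^{\beta(s-1/2)}$. Together with $\|e\|\le Ch\|e'\|$, this gives

$$\|e\|_H\le C\|e\|^{1-s}\|e'\|^s\le Ch^{1-s+\beta(s-1/2)}=Ch^{\sigma/2}.$$

Thus $\eta(V_h)\le Ch^{\sigma/2}$, and Theorem 4.1 applies. □

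**Remark 4.3** For data bounded in $L^2$, no $N$-dimensional space $V$ fixed in advance improves the order $N^{-\alpha}$ for the state. Take $N+1$ disjoint translates of a smooth bump of width $1/(N+1)$. Some combination $v$ of them is $L^2$-orthogonal to $V$ and has $\|v\|_{H^\alpha(\mathbb R)}=1$. Scaling and interpolation give $\|v\|\ge cN^{-\alpha}$. With $u_0=\max\{a,\min\{b,0\}\}$, the data $y_d=v$ and $f=-D[KI^{2-\alpha}Dv]-u_0$ are uniformly bounded in $L^2$ and give $(y,p,u)=(v,0,u_0)$.

### 4.2 Adaptive Logarithmic Elements

Let $\mathcal N=\{0=z_0<\dots<z_M=1\}$ be a set of *nodes*, and let $n\ge1$. Bisect every interval $(z_{i-1},z_i)$. Each half has the form

$$T=\{\tilde z\pm\ell e^{-\xi}:\xi>0\},\qquad\tilde z\in\mathcal N,\tag{4.2}$$

with a fixed sign. Divide $T$ into elements $\xi_j<\xi<\xi_{j+1}$, where

$$\xi_j=2^j-1\quad(0\le j\le J),\qquad\xi_{J+1}=\infty,\qquad J=\lceil\log_2(n+1)\rceil .$$

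Let $X(\mathcal N,n)\subset L^2(\Omega)$ consist of the functions that are polynomials in $\xi$ of degree at most $n$ on each element. Set

$$V(\mathcal N,n)=\{v\in H_0^1(\Omega):v'\in X(\mathcal N,n)\}.$$

This space has dimension $2M(J+1)(n+1)-1$. The $L^2$ projection $\Pi$ onto $X(\mathcal N,n)$ acts elementwise and preserves integrals. Comparing $v$ with $I_+^1\Pi v'$ gives

$$\operatorname{dist}_H(v,V(\mathcal N,n))\le C\|v'-\Pi v'\|,\qquad v\in H_0^1(\Omega).\tag{4.3}$$

**Lemma 4.4** (i) Uniformly in $\mathcal N$, we have $\eta(V(\mathcal N,n))\le Cn^{-(\alpha-1)/8}$.

(ii) Let $T$ be as in (4.2), let $q>2$ and $\kappa,\Lambda>0$, and suppose $\|w\|_{L^q(T)}\le M_0$. Suppose that for each $\xi\ge0$ the function $W(\zeta)=w(\tilde z\pm\ell e^{-\zeta})$ extends holomorphically to the disc $|\zeta-\xi|<\kappa(1+\xi)$, and that $|W|\le M_0e^{\Lambda\xi}$ there. Then

$$\|w-\Pi w\|_{L^2(T)}\le CM_0e^{-cn},$$

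where $C,c>0$ depend only on $q,\kappa,\Lambda$.

**Proof** (i) Let $w$ be Lipschitz. On $[\xi_j,\xi_{j+1}]$ with $j<J$, Jackson's theorem [6] gives a uniform approximation error at most

$$C(1+\xi_j)e^{-\xi_j}n^{-1}\|w'\|_{L^\infty}.$$

On the last element a constant gives error at most $e^{-n}\|w'\|_{L^\infty}$. Thus $1-\Pi$ has norm at most $C/n$ from $H^2$ to $L^2$, and norm at most $1$ on $L^2$. Interpolation, Lemma 2.2 and (4.3) prove (i).

(ii) For $j<J$, the interval $[\xi_j,\xi_{j+1}]$ has length $1+\xi_j$. The given discs therefore cover a Bernstein ellipse around it with parameter $\varrho=\varrho(\kappa)>1$. Bernstein's theorem [6] gives a uniform approximation error at most $CM_0e^{\Lambda\xi_{j+1}}\varrho^{-n}$.

Put $\theta=(\log\varrho)/(2\Lambda)$. On elements with $\xi_{j+1}\le\theta n$, this error is at most $CM_0\varrho^{-n/2}$. Every other element has $\xi_j\ge\min\{n,(\theta n-1)/2\}$, so their union has length at most $Ce^{-cn}$. There we approximate by zero and use Hölder's inequality with the $L^q$ bound. □

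The nodes are chosen by the following procedure, which uses only computed quantities.

**Algorithm** Set $\mathcal N_1=\{0,1\}$. For $n=1,2,\dots$:

1. Solve (4.1) on $V_n=V(\mathcal N_n,n)$, obtaining $y_n,p_n,u_n,\phi_n$.
2. Let $S_n$ be the set of boundary points in $\Omega$ of $\{a<\phi_n<b\}$. If $A$ is singular on $V_n$, skip Step 1 and put $S_n=\emptyset$.
3. Choose $\mathcal N_{n+1}$ maximal among the subsets of $S_n\cup\{0,1\}$ that contain $0,1$ and have mutual distances at least $d_n=1/\log(n+2)$.

**Theorem 4.5** Under Assumption B, there are $C,c,c',n_0>0$ such that for $n\ge n_0$ system (4.1) on $V_n$ is uniquely solvable, $N_n:=\dim V_n\le Cn\log n$, and

$$\|y-y_n\|_{H^{\alpha/2}(\Omega)}+\|p-p_n\|_{H^{\alpha/2}(\Omega)}+\|u-u_n\|_{L^\infty(\Omega)}\le Ce^{-cn}\le C\exp\Big(-\frac{c'N_n}{\log N_n}\Big).$$

**Proof** Put $\varepsilon_n=E(V_n)$. By Lemma 4.4(i), Theorem 4.1 applies for all large $n$, whatever the nodes are. It gives

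$$\|\phi-\phi_n\|_{L^\infty}\le C\varepsilon_n\le Cn^{-(\alpha-1)/8}.\tag{4.4}$$

If $y=p=0$, then for large $n$ the errors vanish and $S_n=\emptyset$, and the theorem follows. Otherwise Theorems 3.3 and 3.4 apply. Let $d$ be the least distance between distinct points of $Z^*$. Below, $n$ is always large.

*Step 1: location and number of the nodes.* On $S_n$ we have $\phi_n\in\{a,b\}$. By (3.6) and (4.4), every point of $S_n$ lies within $C\varepsilon_n^{1/\nu_*}=o(d_n)$ of $Z^*$. Assign to each node of $\mathcal N_{n+1}$ its nearest point of $Z^*$, called its *reference point*. By the separation rule, distinct nodes have distinct reference points. Hence

$$\#\mathcal N_{n+1}\le\#Z^*,$$

which proves the dimension bound.

Let $z\in Z$. For a small fixed $t$, one of the values $\phi(z\pm t)$ lies in $(a,b)$ and the other lies outside $[a,b]$. The same holds for $\phi_n$, so $S_n$ has a point near $z$. Since $d_n\to0$, maximality forces $z$ to be the reference point of a node $\tilde z$. At that node $\phi_n(\tilde z)=\phi(z)$, because both values lie in $\{a,b\}$ and their difference tends to zero. Thus (3.5) and (4.4) give

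$$|\tilde z-z|^{m_z}\le C\varepsilon_n .\tag{4.5}$$

Every point of $Z\cup\{0,1\}$ is now a reference point, and every node is within $d/10$ of its reference point. Consider a half-interval $T$ of $\mathcal N_{n+1}$, with node $\tilde z$ and reference point $z$. Its length satisfies $\ell\ge2d/5$. Both $T$ and its translate by $z-\tilde z$ stay at distance at least $d/4$ from $(Z\cup\{0,1\})\setminus\{z\}$.

*Step 2: moving the singularity to the node.* Let $v\in\{y,p\}$. Suppose first that $z\in Z$, and put $m=m_z$ and $\delta=\tilde z-z$. On $T$ define

$$w(x)=\sum_{i=0}^m\frac{\delta^i}{i!}\,v^{(i+1)}(x-\delta).$$

By Theorem 3.4, $v'\in C^{m,\alpha-1}$ on a fixed interval containing $T$ and $T-\delta$. Hence $w$ is uniformly bounded. Taylor's formula and (4.5) give

$$\|v'-w\|_{L^\infty(T)}\le C|\delta|^{m+\alpha-1}\le C\varepsilon_n^{1+(\alpha-1)/m}.\tag{4.6}$$

We verify the remaining hypothesis of Lemma 4.4(ii). For $x=\tilde z\pm\ell e^{-\xi}$ we have $x-\delta=z\pm\ell e^{-\xi}$. There is $\kappa\in(0,1/4]$, independent of $n$, such that $v(z\pm\ell e^{-\zeta})$ is holomorphic and uniformly bounded on all discs

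$$|\zeta-\xi|<2\kappa(1+\xi),\qquad\xi\ge0 .$$

For large $\xi$ this follows from Theorem 3.4(ii), since $\log(r/\ell)$ is bounded. For bounded $\xi$ it follows from Theorem 3.4(i), since $z\pm\ell e^{-\xi}$ then stays in a fixed compact subset of $\Omega\setminus Z$.

In the variable $\zeta$, differentiation is $D=\mp\ell^{-1}e^\zeta\partial_\zeta$. Cauchy's estimates therefore bound $v^{(i)}(z\pm\ell e^{-\zeta})$ by $Ce^{2i\xi}$ on the discs of half the radius, for $i\le m+1$. Lemma 4.4(ii), with degree $n+1$, now gives

$$\|w-\Pi w\|_{L^2(T)}\le Ce^{-cn}.\tag{4.7}$$

If $z\in\{0,1\}$, then $\tilde z=z$ and we take $w=v'$. The same argument proves (4.7), with the $L^q$ bound supplied by Lemmas 2.2 and 3.1.

In the remaining case $z\notin Z\cup\{0,1\}$, the function $v$ is holomorphic and bounded in a complex neighborhood of $\overline T$ of fixed width. Then $w=v'$ again satisfies the hypotheses of Lemma 4.4(ii), and (4.7) holds.

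*Step 3: the error recursion.* The number of half-intervals is bounded. Summing (4.6) and (4.7) and using (4.3), we obtain

$$\varepsilon_{n+1}\le C_1e^{-cn}+C_1\varepsilon_n^{1+\vartheta},\qquad\vartheta=\frac{\alpha-1}{\max(\{1\}\cup\{m_z:z\in Z\})}>0 .$$

By (4.4), eventually $C_1\varepsilon_n^\vartheta\le e^{-c}/2$. From then on,

$$e^{c(n+1)}\varepsilon_{n+1}\le C_1e^c+\tfrac12e^{cn}\varepsilon_n .$$

Thus $\varepsilon_n\le Ce^{-cn}$, and Theorem 4.1 gives the first error bound. Finally, $n\le N_n\le Cn\log n$ implies $n\ge N_n/(C\log N_n)$, which gives the second. □

**Remark 4.6** The constants in Theorem 4.5 depend on the data, in particular through the orders and spacing of the contact points, but the algorithm does not use these quantities. The theorem counts degrees of freedom. Quadrature, conditioning and arithmetic cost are not analyzed here, and we do not claim that the exponent $N/\log N$ is optimal.
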